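# Finite Look-Ahead Does Not Move the Tape Writer's Corner in "Joint Writing on Dirty Paper and Dirty Tape"

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the Gaussian multiple access channel $Y=X_1+X_2+S+Z$ with i.i.d. Gaussian interference $S$. The first transmitter (the paper writer) knows all of $S$ in advance. The second (the tape writer) knows it causally, or with a fixed finite look-ahead $L$. For all positive powers, we determine when the tape writer can attain its interference-free capacity, and the largest rate then left to the paper writer. Both answers are the same as if the tape writer knew nothing about $S$, whatever the value of $L$, although the capacity region tends to the interference-free pentagon as $L\to\infty$. We also show that no finite $L$ attains the interference-free sum capacity. At the opposite corner, an inner bound shows that the loss does vanish as $L$ grows.

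## I. Introduction

The capacity of a channel with Channel State Information (CSI) at the transmitter was found by Shannon [1] for causal CSI, and by Gel'fand and Pinsker [2] for noncausal CSI. Costa [3] proved that additive Gaussian interference costs nothing when it is known noncausally ("dirty paper"). For the causal case ("dirty tape"), Willems [4] proposed compensating for part of the interference, and Erez, Shamai and Zamir [5] developed lattice strategies.

Now consider the Multiple Access Channel (MAC)

$$Y=X_1+X_2+S+Z, \tag{1}$$

where the inputs have powers $P_1,P_2$, the interference has power $P_s$ and the noise has power $P_z$. If both transmitters know $S$ noncausally, the capacity region is the interference-free pentagon [6]:

$$R_i\le C_i\triangleq\tfrac12\log\Big(1+\frac{P_i}{P_z}\Big),\qquad R_1+R_2\le C_\Sigma\triangleq\tfrac12\log\Big(1+\frac{P_1+P_2}{P_z}\Big). \tag{2}$$

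The case where transmitter 1 knows $S$ noncausally and transmitter 2 has no CSI was studied in [7]–[9]. For that case, Yang, Liang, Shamai and Poor [10] found both corner points and the exact condition for $R_2=C_2$ to be achievable, using the transportation method of Polyanskiy and Wu [11].

Khosravi-Farsani, Akhbari and Aref [12] introduced the intermediate model in which transmitter 2 knows $S$ causally, and named it *joint writing on dirty paper and dirty tape*. They gave an achievable region and compared it with (2). Their model raises a natural question: *when the tape writer insists on its full rate $C_2$, how much of the paper writer's help does its own knowledge of $S$ replace?* One would expect it to replace some. The two transmitters can clean the channel coherently [12], and even knowledge of past states can enlarge the capacity region of a MAC [13].

In this paper we show that it replaces none, even if the tape writer sees any fixed number of future interference symbols (Theorem 1). We then show that the sum rate $C_\Sigma$ is unattainable with finite look-ahead (Theorem 2), and give an inner bound at the opposite corner (Proposition 1). We do not determine that corner exactly, or the rest of the capacity region.

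The closest earlier result is [10, Corollaries 6, 8 and 12]. The value in Theorem 1 and its achievability are already there; our contribution is the converse against an informed second transmitter. The proof in [10] uses the fact that the receiver can subtract $X_2$ once it has decoded the second message. This fails when $X_2$ depends on $S$. Moreover, any replacement must use the finiteness of the look-ahead, since the theorem is false for noncausal CSI. Zaidi, Piantanida and Shamai [14] showed that *strictly* causal CSI is useless in a different Gaussian model, where the noncausal transmitter knows both messages.

Our converse passes a posterior distribution through a chain of auxiliary receivers whose noise is rotated in small steps, as in the quantum Zeno effect. For other transportation-free corner point arguments and for auxiliary receivers, see [15], [16]. We also reveal a sparse random set of symbols, a device familiar from the pinning lemma [17].

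Section II defines the model, and Section III contains the results and their proofs.

## II. Channel Models and Definitions

*Definition 1:* In the channel (1), the sequences $S_i\sim\mathcal N(0,P_s)$ and $Z_i\sim\mathcal N(0,P_z)$ are i.i.d. and independent of each other. The parameters $P_1,P_2,P_s,P_z$ are positive and finite.

*Definition 2:* Let $L\ge0$ be an integer that does not depend on the block length $n$. A code with look-ahead $L$ has uniform messages $W_1,W_2$, independent of each other and of $(S^n,Z^n)$, and encoders

$$X_{1,i}=f_{1,i}(W_1,S^n),\qquad X_{2,i}=f_{2,i}(W_2,S^{i+L}).$$

Indices beyond $n$ are dropped. The inputs satisfy $\mathbb E\|X_j^n\|^2\le nP_j$, $j=1,2$, and the decoder sees only $Y^n$. The capacity region $\mathcal C_L$ is the closure of the set of rate pairs achievable with vanishing average error probability. The model of [12] is the case $L=0$.

Logarithms are natural. In the converse proofs we omit the superscript $n$, and $t$ denotes an index uniform on $\{1,\dots,n\}$ and independent of everything else. The standard Gaussian law on $\mathbb R^n$ is $\gamma$.

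## III. Main Results

Sections III-A, III-B and III-C treat the three outer edges of the pentagon in turn.

*III-A) The corner of the tape writer:*

We first study a single code that operates close to the interference-free capacity. Fix $N\in(0,1)$. Let $\Omega,M,S,Z$ be independent, where $\Omega$ and $M$ take finitely many values, $S$ is as above and $Z\sim\mathcal N(0,NI_n)$. Let

$$Y=T+G,\qquad G=X+Z, \tag{3}$$

where $T=T(\Omega,S)$ is square integrable and $X=X(\Omega,M,S)$ satisfies

$$\mathbb E[X|\Omega,S]=0,\qquad \mathbb E\|X\|^2\le n(1-N).$$

Define the gap to capacity by $\epsilon_n=\frac12\log\frac1N-\frac1nI(M;Y|\Omega)$.

*Lemma 1:* The system (3) satisfies

$$\mathbb E D(P_{G|\Omega,S}\|\gamma)+I(M;S|\Omega,Y)+\tfrac12\big(n(1-N)-\mathbb E\|X\|^2\big)=n\epsilon_n. \tag{4}$$

Further, let $T^*$ be a function of $(\Omega,S)$, and let $P^*$ be the law of $(\Omega,S,Y)$ when $Y$ is instead $T^*$ plus independent standard Gaussian noise. Then

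$$\mathbb E D(P_{S|\Omega,M,Y}\|P^*_{S|\Omega,Y})\le n\epsilon_n+\tfrac12\mathbb E\|T-T^*\|^2. \tag{5}$$

*Proof:* The first term of (4) equals $\frac n2\log2\pi+\frac12(\mathbb E\|X\|^2+nN)-h(Y|\Omega,S)$. Since $M$ is independent of $(\Omega,S)$,

$$h(Y|\Omega,S)-\tfrac n2\log(2\pi eN)=I(M;Y|\Omega,S)=I(M;Y|\Omega)+I(M;S|\Omega,Y).$$

This gives (4). By the chain rule, the left side of (5) is at most $I(M;S|\Omega,Y)+D(P_{\Omega,S,Y}\|P^*)$. Because $\mathbb E[G|\Omega,S]=0$, the last divergence equals $\mathbb ED(P_{G|\Omega,S}\|\gamma)+\frac12\mathbb E\|T-T^*\|^2$. ∎

The next lemma is the core of the paper. It places no causality restriction on $T$.

*Lemma 2:* Consider a sequence of systems (3) with $N$, $P_s$ and $L$ fixed, in which $X_i$ is a function of $(\Omega,M,S^{i+L})$ and $\epsilon_n\to0$. Suppose that

$$\mathbb E T_t^2\to v<\infty,\qquad \mathbb E[S_tT_t]\to\rho\sqrt{P_sv},$$

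where we take $\rho=0$ if $v=0$. Then

$$\limsup_{n\to\infty}\tfrac1nI(\Omega;Y)\le\tfrac12\log\big[(1+v)(1-\rho^2)\big]. \tag{6}$$

*Proof:* Fix $\delta,\lambda\in(0,1)$ and an integer $k\ge2$. Until the last step, all limits are taken as $n\to\infty$ with these parameters fixed.

Put $\tau_i=\delta\lfloor T_i/\delta\rfloor$. Let $E_i$ equal $\tau_i$ with probability $\lambda$ and an erasure symbol otherwise, the erasure pattern being i.i.d. and independent of everything else. Define

$$A_i=(S_i,E_i),\qquad F=(t,\Omega,A^{t-1}),\qquad \Xi=(S_t^{t+L},\tau_t).$$

*Step 1: From blocks to windows.* Let $O$ be an observation such that $(\Omega,S,O)$ is independent of $t$ and the erasure pattern. Let $\kappa=P_{S|\Omega,O}$, and let $\kappa'$ be any other kernel from $(\Omega,O)$ to $S$. Together with the erasures, each kernel induces a conditional law of $\Xi$ given $(F,O)$. Call these laws $\hat\kappa$ and $\hat\kappa'$. We claim that

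$$\mathbb ED(\hat\kappa\|\hat\kappa')\le\frac{L+1}{\lambda n}\,\mathbb ED(\kappa\|\kappa'). \tag{7}$$

Let $d_i$ be the mean divergence between the two induced laws of $A_i$ given $(\Omega,O,A^{i-1})$. The chain rule gives $\sum_id_i=\mathbb ED(\kappa\|\kappa')$. Under the same conditioning, the mean divergence between the two laws of $A_i^{i+L}$ is $d_i+\dots+d_{i+L}$. On an independent event of probability $\lambda$, this window reveals $(S_i^{i+L},\tau_i)$. Its divergence is therefore at least $\lambda$ times the divergence for that pair. Averaging over $i$ proves (7).

*Step 2: Costa's auxiliary variable is nearly determined.* Let $\xi=(s,\tau)$ be a possible value of $\Xi$. By the look-ahead assumption, $(M,F)$ and $s$ determine a value $x(\xi)$ of $X_t$. Define the random function and random set

$$U(\xi)=x(\xi)+(1-N)\tau,\qquad B=\{\xi:|U(\xi)-U(\Xi)|>4\delta\}.$$

Let $p$ be the law of $\Xi$ given $(F,M,Y)$. We show that

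$$p(B)\to0\quad\text{in probability}. \tag{8}$$

Take $T^*=T$ in Lemma 1, and let $p^*$ be the law of $\Xi$ induced by $P^*_{S|\Omega,Y}$ as in Step 1. By (5) and (7), $\mathbb ED(p\|p^*)\to0$.

Hold $O'=(F,M,(Y_i)_{i\ne t})$ fixed, and write $p_y,p_y^*$ for the two laws when $Y_t=y$. Both have positive densities with respect to the law of $\Xi$ given $F$. Put $\ell_y=\log(dp_y/dp_y^*)$.

Replace $y$ by $y+\sqrt N$. Up to normalization, Bayes' rule multiplies the true posterior of $S$ by $\exp((X_t+T_t)/\sqrt N)$, and the reference posterior by $\exp(\sqrt N\,T_t)$. Given $\Xi=\xi$, we have $X_t=x(\xi)$ and $0\le T_t-\tau<\delta$. Hence, for some $b(O',y)$ that does not depend on $\xi$,

$$\Big|\sqrt N\big(\ell_{y+\sqrt N}(\xi)-\ell_y(\xi)\big)-U(\xi)+b(O',y)\Big|\le\delta. \tag{9}$$

A log-likelihood ratio with mean $D$ has mean absolute value at most $D+\sqrt{2D}$, by Pinsker's inequality. Thus $\ell_{Y_t}(\Xi)\to0$ in probability. Given $(O',S)$, the variable $Y_t$ is Gaussian with variance $N$. By Cauchy–Schwarz, every measurable set $\mathcal A$ then satisfies

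$$\Pr\{(O',S,Y_t+\sqrt N)\in\mathcal A\}\le\sqrt{e\,\Pr\{(O',S,Y_t)\in\mathcal A\}}.$$

So $\ell_{Y_t+\sqrt N}(\Xi)\to0$ in probability as well, and (9) gives

$$\Pr\{|U(\Xi)-b(O',Y_t)|>2\delta\}\to0.$$

By the triangle inequality, $\mathbb E\,p(B)$ is at most twice this probability. This proves (8).

*Step 3: Rotating the message out of the observation.* Let $G'\sim\gamma$ be independent of everything else, put $\theta=\pi/(2k)$, and define

$$V_j=T+(\cos\theta)^j\big(G\cos j\theta+G'\sin j\theta\big),\qquad j=0,\dots,k.$$

Then $V_0=Y$, while $V_k=T+cG'$ with $c=(\cos\theta)^k$. In particular, $V_k$ does not involve $M$.

Suppose for a moment that $G$ were standard Gaussian and independent of $(\Omega,S)$. The covariance per coordinate between the noises of $V_j$ and $V_{j+1}$ would be $(\cos\theta)^{2j+2}$, which is also the noise variance of $V_{j+1}$. So $V_j$ would equal $V_{j+1}$ plus Gaussian noise independent of $(\Omega,S,V_{j+1})$.

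In the actual system, $I(\Omega,S;V_j|V_{j+1})$ is at most the mean divergence of $P_{V_j|\Omega,S,V_{j+1}}$ from that additive Gaussian kernel. Data processing and (4) therefore give

$$I(\Omega,S;V_j|V_{j+1})\le\mathbb ED(P_{G|\Omega,S}\|\gamma)\le n\epsilon_n,\qquad 0\le j<k. \tag{10}$$

Also $I(\Omega,S;V_{j+1})=O(n)$, because $V_{j+1}$ has energy $O(n)$ and contains a fixed nonzero multiple of $G'$. With (10), this gives

$$I(S;V_{j+1}|\Omega,V_j)\le I(\Omega,S;V_j,V_{j+1})=O(n). \tag{11}$$

Let $\mu_j$ be the law of $\Xi$ given $(F,V_j)$, and $\nu_j$ its law given $(F,V_j,V_{j+1})$. Applying (7) to (4), (10) and (11), respectively, we obtain

$$\mathbb ED(p\|\mu_0)\to0,\qquad \mathbb ED(\nu_j\|\mu_{j+1})\to0,\qquad \mathbb ED(\nu_j\|\mu_j)=O(1). \tag{12}$$

By (8) and Pinsker's inequality, $\mu_0(B)\to0$ in probability. Suppose that $\mu_j(B)\to0$ in probability. The inequality

$$\nu_j(B)\log\frac1{\mu_j(B)}\le D(\nu_j\|\mu_j)+\log2$$

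holds for every realization and every set, so it applies to the random set $B$. With (12) it gives $\nu_j(B)\to0$, and Pinsker's inequality then gives $\mu_{j+1}(B)\to0$, both in probability. By induction,

$$\mathbb E\,\mu_k(B)\to0. \tag{13}$$

*Step 4: Averaging over the message.* Draw $\Xi'=(S',\tau')$ from $\mu_k$, conditionally independently of everything else given $(F,V_k)$. Then $M$ is independent of $(F,\Xi,\Xi')$, and $(M,F,\Xi')$ has the same law as $(M,F,\Xi)$.

By (13), $\Pr\{|U(\Xi')-U(\Xi)|>4\delta\}\to0$. Both $U(\Xi)$ and $U(\Xi')$ have bounded second moments, so

$$\limsup\mathbb E|U(\Xi')-U(\Xi)|\le4\delta.$$

Since $\mathbb E[X|\Omega,S]=0$, averaging over $M$ removes both $x(\Xi)$ and $x(\Xi')$:

$$\mathbb E[U(\Xi')-U(\Xi)\,|\,F,\Xi,\Xi']=(1-N)(\tau'-\tau_t).$$

Jensen's inequality yields

$$\limsup\mathbb E|\tau'-\tau_t|\le\frac{4\delta}{1-N}. \tag{14}$$

*Step 5: The rate bound.* By (10), $I(\Omega;V_j)\le I(\Omega;V_{j+1})+n\epsilon_n$. Hence

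$$I(\Omega;Y)\le I(\Omega;V_k)+kn\epsilon_n.$$

The variable $\tau'$ is generated from $(F,V_k)$, and $S_i$ is independent of $(\Omega,S^{i-1})$. Therefore

$$nI(S_t;\tau')\le\sum_{i=1}^nI(S_i;E^{i-1},V_k|\Omega,S^{i-1})\le I(S;V_k|\Omega)+H(E^n).$$

The integer variable $\tau_t/\delta$ has bounded second moment, so its entropy is at most some $H_\delta$ that does not depend on $n,\lambda,k$. Thus $H(E^n)\le n(h_b(\lambda)+\lambda H_\delta)$, where $h_b$ is the binary entropy function. Add the last two displays and use $I(\Omega,S;V_k)\le\frac n2\log(1+\mathbb ET_t^2/c^2)$. This gives

$$\tfrac1nI(\Omega;Y)+I(S_t;\tau')\le\tfrac12\log\Big(1+\frac v{c^2}\Big)+h_b(\lambda)+\lambda H_\delta+o(1). \tag{15}$$

If $v=0$, letting $\lambda\to0$ proves (6). Assume now that $v>0$. Since $\tau'$ and $\tau_t$ have the same law, $\mathbb E\tau'^2=v+O(\delta)+o(1)$. By Hölder's inequality and (14),

$$\mathbb E|S_t(\tau'-\tau_t)|\le\|S_t\|_4\,\|\tau'-\tau_t\|_1^{1/2}\,\|\tau'-\tau_t\|_2^{1/2}\le O(\sqrt\delta)+o(1).$$

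So $\mathbb E[S_t\tau']=\rho\sqrt{P_sv}+O(\sqrt\delta)+o(1)$. The constants in these $O(\cdot)$ terms do not depend on $\lambda$ or $k$. As $S_t$ is Gaussian, linear estimation and the maximum entropy bound give

$$I(S_t;\tau')\ge-\tfrac12\log\Big(1-\frac{\mathbb E[S_t\tau']^2}{P_s\,\mathbb E\tau'^2}\Big).$$

Substitute this in (15). Let $n\to\infty$, then $\lambda\to0$, then $k\to\infty$ (so that $c\to1$), and finally $\delta\to0$. The result is (6). ∎

We can now determine the corner. Define

$$R^*=\max_{\substack{v\ge0,\ |\rho|\le1\\ P_s+v-2\rho\sqrt{P_sv}\,\le\,P_1}}\ \tfrac12\log\Big[\Big(1+\frac v{P_2+P_z}\Big)(1-\rho^2)\Big]. \tag{16}$$

*Theorem 1:* For every finite $L$, the pair $(R_1,C_2)$ belongs to $\mathcal C_L$ if and only if $0\le R_1\le R^*$. All such pairs are achievable with no CSI at transmitter 2. The converse holds even if transmitter 2 also knows $W_1$.

*Proof:* For the converse, scale the channel so that $P_2+P_z=1$. Take codes with rates tending to $(R_1,C_2)$ and vanishing error probability, and allow $X_2$ to depend on $W_1$. Put $m=\mathbb E[X_2|W_1,S]$ and

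$$N=P_z,\quad\Omega=W_1,\quad M=W_2,\quad X=X_2-m,\quad T=S+X_1+m.$$

This is a system (3). Since $m_i$ is a function of $(W_1,S^{i+L})$, the look-ahead assumption of Lemma 2 holds. Fano's inequality gives $\epsilon_n\to0$ and $R_1\le\frac1nI(\Omega;Y)+o(1)$.

We have $\mathbb E\|X\|^2\le nP_2-\mathbb E\|m\|^2$, so (4) gives $\mathbb E\|m\|^2\le2n\epsilon_n$. Hence $\mathbb E(T_t-S_t)^2\le P_1+o(1)$. Along a subsequence, the limits $v,\rho$ of Lemma 2 therefore exist and satisfy the constraint in (16). Lemma 2 gives $R_1\le R^*$.

Achievability is known [7], [10], and we recall it briefly. With no CSI at transmitter 2, all nonnegative pairs satisfying

$$R_1\le I(U_1;Y|X_2)-I(U_1;S),\qquad R_2\le I(X_2;Y|U_1),$$
$$R_1+R_2\le I(U_1,X_2;Y)-I(U_1;S)$$

are achievable, for any $P_{U_1,X_1|S}P_{X_2}$ meeting the power constraints. Let $(v,\rho)$ attain (16), and let $U_1$ be jointly Gaussian with $S$, with mean zero, variance $v$ and correlation coefficient $\rho$. Take $X_1=U_1-S$ and $X_2\sim\mathcal N(0,P_2)$. The first bound is then at least $R^*$, the second equals $C_2$, and the third equals $R^*+C_2$. ∎

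*Corollary 1:* For every finite $L$, the tape writer can attain $C_2$ if and only if

$$P_1\ge P_{\min}\triangleq\min_{v\ge0}\Big[P_s+v-2v\sqrt{\frac{P_s}{v+P_2+P_z}}\Big]. \tag{17}$$

Moreover, $P_{\min}=P_s$ if and only if $P_s\le(P_2+P_z)/4$, and $P_{\min}\to P_2+P_z$ as $P_s\to\infty$.

*Proof:* Put $\sigma^2=P_2+P_z$. The objective in (16) is nonnegative exactly when $\rho^2\le v/(v+\sigma^2)$, which gives (17). The bracket in (17) falls below $P_s$ for some $v>0$ exactly when $4P_s>\sigma^2$. It can also be written as

$$\Big(\sqrt{P_s}-\frac v{\sqrt{v+\sigma^2}}\Big)^2+\frac{v\sigma^2}{v+\sigma^2}.$$

Making the square vanish shows that $P_{\min}<\sigma^2$. The minimizing $v$ must then tend to infinity with $P_s$, which gives the limit. ∎

*Remarks:*

1) The union of the regions $\mathcal C_L$ is dense in the pentagon (2). Indeed, a code of length $L+1$ for two noncausal transmitters [6] can serve as an inner code under look-ahead $L$, and Fano's inequality shows that outer codes lose a vanishing rate as $L\to\infty$.

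2) Nevertheless, $R^*$ is strictly smaller than the pentagon's value $\frac12\log(1+P_1/\sigma^2)$. With $w=v(1-\rho^2)$, the constraint in (16) reads $(\sqrt{P_s}-\rho\sqrt v)^2+w\le P_1$, and the objective is $\frac12\log(1-\rho^2+w/\sigma^2)$. Equality would require $\rho=0$ and $w=P_1$, and hence $P_s=0$. For the parameters used in [12], namely $P_1=200$, $P_2=100$, $P_z=1$, the pentagon allows $0.79$ bit. In comparison, $R^*\to\frac12\log(P_1/\sigma^2)\approx0.49$ bit as $P_s\to\infty$.

3) It is observed in [12] that one transmitter reaches its interference-free capacity when the other has enough power to remove $S$ entirely. By Corollary 1, that much power is also necessary when $P_s\le(P_2+P_z)/4$.

*III-B) The sum rate:*

On the edge $R_1+R_2=C_\Sigma$, the code that must be nearly optimal includes the noncausal input. Lemma 2 does not apply to it, and we argue differently.

*Theorem 2:* For every finite $L$, $\ \max_{(R_1,R_2)\in\mathcal C_L}(R_1+R_2)<C_\Sigma$.

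*Proof:* Scale so that $P_1+P_2+P_z=1$, and suppose that there are codes with sum rate tending to $C_\Sigma$ and vanishing error probability. Put $m_j=\mathbb E[X_j|S]$ and $\tilde X_j=X_j-m_j$. Apply Lemma 1 with $\Omega$ constant and

$$N=P_z,\quad M=(W_1,W_2),\quad X=\tilde X_1+\tilde X_2,\quad T=S+m_1+m_2,\quad T^*=S.$$

Fano's inequality gives $\epsilon_n\to0$. The vectors $\tilde X_1,\tilde X_2$ are centered and independent given $S$, so (4) implies

$$\mathbb E\|m_1\|^2+\mathbb E\|m_2\|^2=o(n),\qquad\mathbb E\tilde X_{2,t}^2\to P_2. \tag{18}$$

The right side of (5) is therefore $o(n)$. Here $P^*_{S|Y}=\prod_i\mathcal N(aY_i,a)$, with $a=P_s/(1+P_s)$.

Let $F=(t,W_2,S^{t-1})$. Write $\mathbb E'$ for expectation when $(F,Y)$ is kept and $S_t^{t+L}$ is redrawn from this product kernel. By (5), the chain rule and Pinsker's inequality, the two laws of $(F,Y_t,S_t^{t+L})$ differ by $o(1)$ in total variation. The second moments of $S_t$ and $Y_t$ are bounded under both. Hence $\mathbb E$ and $\mathbb E'$ agree up to $o(1)$ on functions bounded by a fixed multiple of $1+|S_t|+|Y_t|$.

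Let $\phi=\operatorname{sign}\tilde X_{2,t}$, which is a function of $(F,S_t^{t+L})$. Let $\phi_\eta$ be its convolution with $\mathcal N(0,\eta^2)$ in the coordinate $S_t$, and let $\partial$ denote the derivative in that coordinate. Then $|\phi_\eta|\le1$ and $|\partial\phi_\eta|\le1/\eta$. For fixed $\eta>0$,

$$\begin{aligned}
\mathbb E|\tilde X_{2,t}|&\overset{(a)}=\mathbb E[\phi\,(Y_t-S_t)]+o(1)=\mathbb E'[\phi\,(Y_t-S_t)]+o(1)\\
&\overset{(b)}=\mathbb E'[\phi_\eta(Y_t-S_t)]+O(\eta)+o(1)\\
&\overset{(c)}=\mathbb E'[\phi_\eta S_t/P_s-\partial\phi_\eta]+O(\eta)+o(1)\\
&=\mathbb E[\phi_\eta S_t/P_s-\partial\phi_\eta]+O(\eta)+o(1)\overset{(d)}=O(\eta)+o(1).
\end{aligned}$$

The marked steps hold for the following reasons.

(a) Use (18) and $\mathbb E[G_t|t,W_2,S]=\tilde X_{2,t}$.

(b) Move the convolution onto the function $s\mapsto(y-s)g_y(s)$, where $g_y$ is the $\mathcal N(ay,a)$ density. The derivative of this function has $L^1$ norm $O(1+|y|)$.

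(c) Write $y-s=s/P_s-(s-ay)/a$ and integrate by parts against $g_y$.

(d) Integrate by parts under the true law, where $S_t\sim\mathcal N(0,P_s)$ is independent of $(F,S_{t+1}^{t+L})$.

Since $\eta$ is arbitrary, $\mathbb E|\tilde X_{2,t}|\to0$.

By (4), $D(P_{G_t}\|\mathcal N(0,1))\le\epsilon_n$ and $\mathbb EG_t^2\to1$. So the variables $G_t^2$ are uniformly integrable. The same holds for $\tilde X_{2,t}^2$, because $\tilde X_{2,t}$ is a conditional expectation of $G_t$. Hence $\mathbb E\tilde X_{2,t}^2\to0$, which contradicts (18). ∎

*III-C) The corner of the paper writer:*

If transmitter 2 has no CSI and $R_1=C_1$, its largest rate is $\frac12\log\big(1+\frac{P_2}{P_1+P_s+P_z}\big)$ [10, Corollary 6]. This vanishes as $P_s\to\infty$. To show that look-ahead does help at this corner, we combine the lattice strategy of [5] with a block-Markov description in the spirit of [13].

*Proposition 1:* Let $\Lambda$ be a lattice of dimension $L+1$ with normalized second moment $g_\Lambda$. For every $P_s$, we have $(C_1,R_2)\in\mathcal C_L$ whenever

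$$0\le R_2<\tfrac12\log\Big(1+\frac{P_2}{P_1+P_z}\Big)-\tfrac12\log(2\pi e\,g_\Lambda). \tag{19}$$

*Proof:* Treat $d=L+1$ channel uses as one vector symbol. Scale $\Lambda$ so that its Voronoi cell has second moment $P_2$ per dimension. Let $U_2$ be uniform on that cell and $X_1\sim\mathcal N(0,P_1I_d)$, with $U_2,X_1,S$ independent. Put $\beta=P_2/(P_1+P_2+P_z)$ and

$$X_2=(U_2-\beta S)\bmod\Lambda,\qquad K=X_2+\beta S,\qquad U_1=X_1+\frac{P_1}{P_1+P_z}(1-\beta)S.$$

Then $X_2$ is uniform on the cell and independent of $S$, and $K\in U_2+\Lambda$.

Use many blocks, with independent random codebooks. Transmitter 1 uses Costa's code for the interference $(1-\beta)S$. It selects a codeword from its bin with probability proportional to the likelihood of the interference sequence. By the soft covering lemma [18], if the bin rate exceeds $I(U_1;S)$, the joint law of codebook, index and interference is within $o(1)$ in total variation of the law in which the index is uniform and $S$ is generated from the codeword through $P_{S|U_1}$. We may thus analyze errors under the i.i.d. law above.

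Transmitter 2 sends a $U_2$ codeword at a rate just below $I(U_2;Y)$. Its index carries new data and a random hash, of rate just above $H(K|U_2,Y)$, of the previous block's $K$ sequence.

The receiver decodes the $U_2$ codewords, and then recovers $K$ in every block but the last by Slepian–Wolf decoding. The signal $Y-K=X_1+(1-\beta)S+Z$ is Costa's channel, so transmitter 1 attains $C_1$.

Since $U_2$ is a function of $K$ and $H(K|U_2)=I(K;S)$, the net rate of transmitter 2 per vector symbol is

$$I(U_2;Y)-H(K|U_2,Y)=I(K;Y)-I(K;S)=h(X_2)-h(K|Y).$$

Here $h(X_2)=\frac d2\log(P_2/g_\Lambda)$. The vector $K-\beta Y=(1-\beta)X_2-\beta(X_1+Z)$ has power $\beta(P_1+P_z)$ per dimension, so $h(K|Y)\le\frac d2\log(2\pi e\beta(P_1+P_z))$. This gives (19).

Finally, design the codes for slightly smaller powers, and let a transmitter fall silent before it would exceed its energy budget. This event has vanishing probability. Fixing a good realization of all the randomness gives deterministic codes. ∎

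*Remark:* For $L=0$ we have $g_\Lambda=1/12$, and (19) is within $0.255$ bit of the pentagon's corner for every $P_s$. There are lattices with $2\pi e\,g_\Lambda\to1$ as the dimension grows [19]. Thus the paper writer's corner converges to that of the pentagon as $L\to\infty$, while the tape writer's corner is the same for every finite $L$.
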